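# The growth of GMRES iteration counts with the number of strips in optimized Schwarz methods for the Helmholtz equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study GMRES for the interface system of the parallel Schwarz method on $N$ strips, for the Helmholtz equation with constant coefficients and no absorption. A band of Fourier frequencies around cut-off is excluded. If the two-subdomain convergence factor has modulus uniformly below one, the worst-case iteration count is $O(N^\beta)$, with an explicit exponent $\beta\ge1$ that depends on the phase of this factor. When $\beta>1$, no smaller exponent holds for all strip widths. Every fixed local transmission condition with overlap has $\beta>1$. We also give second-order conditions, depending on $N$, that need $O(N\omega^{1/8})$ iterations for $N\ge\log\omega$ and strip width at least $\omega^{-1/2}$. For wide strips, no other choice of the parameters or the overlap improves this order.

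## 1 Introduction

Absorbing transmission conditions (TCs) for the Helmholtz equation go back to Després [6]. Their parameters were optimized for two subdomains without overlap in [11, 10], and with overlap by Gander and Zhang [12, 13], whose second-order conditions reach the convergence factor $1-O(\omega^{-1/8})$. The last experiment in [12] shows that this does not carry over to many subdomains. The GMRES counts grow faster than the number $N$ of strips, and unoptimized Taylor conditions overtake the optimized ones. Multiplying the real parts of the parameters by $2/N$ was one of two heuristics that helped. The right choice for many subdomains was left open.

Exact transparent conditions give convergence in $N$ steps [20], which suggests linear growth for their approximations. For $N$ strips, the limiting spectrum was found in [2] and used to prove scalability *with* absorption. Parameters for complex diffusion were optimized in [7], and [14] contains an extensive Fourier study. *Without* absorption, conditions for power contractivity are given in [16, 19], perfectly matched layers are treated in [9, 24], and complex impedances are handled in [3] by changing the exchange operator. We know of no result that determines how the GMRES count grows with $N$ for local TCs without absorption.

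In this paper we determine this growth for the model problem of [12] with $N$ strips. Let $\rho(k)$ be the two-subdomain convergence factor of one iteration. The worst-case count is $O(N^\beta)$ with

$$\beta=\frac{\pi}{\pi-2\varphi_*},\qquad \varphi_*=\max_{k\text{ propagating}}\Big|\arg\frac{1+\rho(k)}{1-\rho(k)}\Big|, \tag{1}$$

and for $\varphi_*>0$ this exponent is sharp in the limit of wide strips (Theorems 1 and 2). The classical min–max problem sees only $|\rho|$, so it misses the quantity that governs the growth. We then solve the many-subdomain optimization problem up to a constant factor, for wide strips and $N\ge\max\{4,\log\omega\}$ (Theorems 3 and 4). The factor $2/N$ of [12], combined with a suitably small overlap, attains the optimal order.

## 2 Schwarz Methods with Many Subdomains

We consider $(\omega^2+\Delta)u=f$ in $\mathbb R\times\mathbb R^{d-1}$, $d\ge2$, with the radiation condition. Let $x_j=jH$ for $1\le j\le N-1$, $x_0=-\infty$ and $x_N=\infty$. The subdomains are $\Omega_j=(x_{j-1}-L/2,\,x_j+L/2)\times\mathbb R^{d-1}$, with overlap $0\le L<H$. The iteration is

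$$\begin{aligned}(\omega^2+\Delta)u_j^{n+1}&=f&&\text{in }\Omega_j,\\ (\partial_x+\mathscr S)u_j^{n+1}&=(\partial_x+\mathscr S)u_{j+1}^n&&\text{at }x=x_j+L/2,\\ (-\partial_x+\mathscr S)u_{j+1}^{n+1}&=(-\partial_x+\mathscr S)u_j^n&&\text{at }x=x_j-L/2.\end{aligned}$$

We take a Fourier transform in $y$, write $k$ for the modulus of the Fourier variable, and let $s(k)$ be the symbol of $\mathscr S$. As in [12], we restrict $k$ to

$$\mathcal K=[k_{\min},k_-]\cup[k_+,k_{\max}],\qquad k_{\min}<k_-<\omega<k_+<k_{\max}\le\infty .$$

For evanescent modes, $k>\omega$, put $\lambda=\sqrt{k^2-\omega^2}$. For propagating modes, $k<\omega$, put $\lambda=-i\kappa$ with $\kappa=\sqrt{\omega^2-k^2}$. Define

$$\rho(k)=\frac{s-\lambda}{s+\lambda}\,e^{-\lambda L},\qquad z(k)=e^{-\lambda H}.$$

We assume that $\rho$ is continuous and that $\sigma:=1-\sup_{\mathcal K}|\rho|>0$. The lower bounds need this only on the propagating modes.

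The main examples are the *conditions of order* $m$,

$$\rho=e^{-\lambda L}\prod_{j=1}^m\frac{s_j-\lambda}{s_j+\lambda},\qquad s_j=p_j-iq_j,\quad p_j\ge0,\quad q_j>0. \tag{2}$$

Here $m=1$ is the Robin condition, and $m=2$ is the second-order condition $s=(s_1s_2+\lambda^2)/(s_1+s_2)$ of [12]. For larger $m$, the symbol $s$ is rational in $k^2$.

The error in $\Omega_j$ has the form $A_je^{-\lambda(x-x_{j-1})}+B_je^{\lambda(x-x_j)}$, with $A_1=B_N=0$. Let $g_j^-$ and $g_j^+$ be the transmission data of $\Omega_j$ and $\Omega_{j+1}$ near $x_j$, divided by $(s+\lambda)e^{\lambda L/2}$. One iteration is the map $g\mapsto Tg$ given by

$$\begin{aligned}g_j^-&=B_j+\rho zA_j,&(Tg)_j^-&=zB_{j+1}+\rho A_{j+1},\\ g_j^+&=A_{j+1}+\rho zB_{j+1},&(Tg)_j^+&=zA_j+\rho B_j,\end{aligned}\qquad 1\le j\le N-1. \tag{3}$$

This defines a matrix $T(\rho,z)$ whenever $\rho^2z^2\ne1$. The iteration operator $T$ multiplies square integrable data by $T(\rho(k),z(k))$.

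We apply GMRES to the interface system with operator $I-T$. Let $\mathcal P_n$ be the set of polynomials $P$ of degree at most $n$ with $P(1)=1$. The worst-case residual and iteration count are

$$R_n=\sup_{\|r\|=1}\ \min_{P\in\mathcal P_n}\|P(T)r\|,\qquad n_\varepsilon=\min\{n:R_n\le\varepsilon\},\qquad 0<\varepsilon\le\tfrac14 .$$

They do not change if the norm carries a weight in $k$, so the normalization of $g$ is immaterial. A lower bound on $R_n$ applies to every method whose iterates lie in the same Krylov space.

Finally, put $\varphi(\rho)=\arg\frac{1+\rho}{1-\rho}\in(-\frac\pi2,\frac\pi2)$. Then

$$\tan\varphi(\rho)=\frac{2\operatorname{Im}\rho}{1-|\rho|^2}=\frac{\sin\psi}{\sinh\xi}\qquad\text{for }\rho=e^{-\xi+i\psi}. \tag{4}$$

We define $\varphi_*$ and $\beta$ by (1), with the maximum taken over $[k_{\min},k_-]$.

## 3 The growth exponent

**Theorem 1.** *Let $\varphi_*\le\varphi_1<\pi/2$. There is a constant $C$, depending only on $\varphi_1$, such that for all $N\ge2$*

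$$n_\varepsilon\le C\,G^\beta\log\frac1\varepsilon,\qquad G:=\sup_{k\in\mathcal K}\frac{\min\{N,(1-|z(k)|)^{-1}\}}{1-|\rho(k)|}\le\frac N\sigma .$$

**Theorem 2.** *Let $\sigma_0>0$, $0<\varphi_0<\pi/2$ and $\beta_0=\pi/(\pi-2\varphi_0)$. Suppose that $|\rho|\le1-\sigma_0$ and $|\varphi(\rho)|\ge\varphi_0$ on an interval $J\subset[k_{\min},k_-]$, and that $\kappa H$ varies by at least $4\pi$ over $J$. Then there are $C$ and $N_0$, depending only on $\sigma_0$ and $\varphi_0$, such that for $N\ge N_0$ and all $n$*

$$R_n\ge\exp(-CnN^{-\beta_0}),\qquad\text{and hence}\qquad n_\varepsilon\ge C^{-1}N^{\beta_0}\log\frac1\varepsilon .$$

If $\varphi_*>0$, then for every $\varphi_0<\varphi_*$ the hypotheses hold once $H$ is large enough, independently of $N$. The two theorems therefore give

$$\lim_{H\to\infty}\ \liminf_{N\to\infty}\frac{\log n_\varepsilon}{\log N}=\lim_{H\to\infty}\ \limsup_{N\to\infty}\frac{\log n_\varepsilon}{\log N}=\beta .$$

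**Corollary 1.**

*(a) Take the Robin condition $s=p-iq$ with $p,q>0$, $L=0$ and $k_{\max}<\infty$. Suppose that $\kappa H$ varies by at least $4\pi$ over $[k_{\min},k_-]$. As $N\to\infty$, $n_\varepsilon$ has the exact order $N^\beta\log(1/\varepsilon)$, where $\beta=\pi/(2\arctan(q/p))$. For the choice $p=q$ of [11], $\beta=2$.*

*(b) If $L>0$ and $s$ is any rational function of $k^2$, then $\beta>1$.*

*(c) For the Taylor conditions, $s_1=\dots=s_m=-i\omega$, with $L>0$,*
$$\beta\le\frac{\pi}{2\arctan(2m/(\omega L))},$$
*and $\beta$ tends to this bound as $k_-\to\omega$.*

*(d) Take $m=2$ with the parameters $s_j=(1-i)p_j$ and the overlap $L=C\omega^{-\gamma}$ of [12, Theorem 2]. Let $\omega-k_-$ and $k_{\min}$ be fixed. Then $\liminf_{\omega\to\infty}\beta\ge2$. If $1\le\gamma<9/8$, then $\beta\ge c\,\omega^{9/8-\gamma}$ for large $\omega$.*

*Proof.* (a) Here $(1+\rho)/(1-\rho)=(q+ip)/\kappa$, so $\tan\varphi=p/q$ on all propagating modes.

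(b) The function $\rho e^{-i\kappa L}$ is rational in $\kappa$, and it is not identically zero because $s$ is even in $\kappa$. If $\rho$ were real on an interval, $e^{2i\kappa L}$ would be rational in $\kappa$.

(c) By (4), $\tan\varphi=\sin(\kappa L)/\sinh(2m\operatorname{artanh}(\kappa/\omega))$. Its modulus is at most $\omega L/(2m)$, which is its limit as $\kappa\to0$.

(d) At $k=k_-$ we have $\kappa=O(\omega^{1/2})=o(p_j)$ and $\kappa L\to0$. The logarithm of the $j$th factor in (2) is $(i-1+o(1))\kappa/p_j$, so (4) gives $\tan\varphi\ge1-o(1)$.

For $\gamma<9/8$ we have $p_j=O(\omega^{7/8})$. Take $\kappa=c\omega$, with $c$ so small that $\kappa L\le1$. Each factor is then $-1+O(\omega^{-1/8})$, so $\xi=O(\omega^{-1/8})$ and $\psi=\kappa L+O(\omega^{-1/8})$. Conclude with (4) and $\beta\ge\frac\pi2\tan\varphi_*$. ∎

*Remark 1.* Consider a waveguide $\mathbb R\times(0,Y)$ with Dirichlet walls, and keep the modes $k=j\pi/Y$ that lie in $\mathcal K$. Theorem 1 holds unchanged. If $\rho$ is Lipschitz on $J$, the conclusion $n_\varepsilon\ge cN^{\beta_0}$ of Theorem 2 holds for $Y\ge C'N^{2\beta_0}$, with $C'$ independent of $N$; see Section 5.2. Some condition of this kind is necessary, since with a fixed number of modes GMRES terminates in $O(N)$ steps.

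## 4 Optimized transmission conditions

The modulus of $\rho$ gives a second lower bound, which holds whatever the phase.

**Theorem 3.** *Let $\rho_*=\max_{[k_{\min},k_-]}|\rho|$ and $N\ge4$. For all sufficiently large $H$,*

$$n_\varepsilon\ge\frac{N}{180\,(1-\rho_*^2)} .$$

Good parameters must thus keep $\rho_*$ small, as for two subdomains, and also keep $\rho$ almost real on the propagating modes. The next theorem shows that these two aims are compatible.

**Theorem 4.** *Fix $m\ge1$ and $\delta_\omega>0$. Let $k_\pm=\omega\pm\delta_\omega$ and $k_{\min}\le\omega/2$, and let $\omega$ be large. The constants below depend only on $m$ and $\delta_\omega$.*

*(i) For every choice of the $s_j$ in (2), every $L\ge0$ and every $N\ge4$, we have $n_\varepsilon\ge cN\omega^{1/(4m)}$ for all sufficiently large $H$.*

*(ii) For $0<\eta\le1$, set*

$$s_j=(\eta-i)\,\omega^{\frac12+\frac{2j-1}{4m}},\qquad L=\eta\,\omega^{-1-\frac1{4m}} . \tag{5}$$

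*Then, for all $N\ge2$, $H\ge\omega^{-1/2}$ and $k_{\max}\le\infty$,*

$$n_\varepsilon\le C\big[(N+\eta^{-1})\,\omega^{1/(4m)}\big]^{1+C\eta}\log\frac1\varepsilon .$$

*In particular, $\eta=1/\log(N\omega)$ gives*

$$n_\varepsilon\le C\,(N+\log\omega)\,\omega^{1/(4m)}\log\frac1\varepsilon ,$$

*and so does $\eta=2/N$ when $N\ge\log\omega$.*

*Remark 2.* For $m=2$, (5) has the scales $\omega^{5/8}$, $\omega^{7/8}$ and $\omega^{-9/8}$ of [12], but the real parts and the overlap are both multiplied by $\eta$. At fixed tolerance and for $N\ge\max\{4,\log\omega\}$, the best count that holds for all $H\ge\omega^{-1/2}$ therefore has the exact order $N\omega^{1/8}$. This does not contradict Corollary 1(b), because the parameters now depend on $N$.

## 5 Proofs

For $0\le\phi<\pi/2$, let $E_\phi$ be the union of the two closed discs with centres $\pm i\tan\phi$ and radius $\sec\phi$. Their boundaries meet at $\pm1$. Put

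$$\theta=\frac\pi2-\phi,\qquad \alpha=\frac{\pi}{2\theta},\qquad \nu(\mu)=\frac{\mu-1}{\mu+1},\qquad \Phi=\frac{1+\nu^\alpha}{1-\nu^\alpha}.$$

The exterior of $E_\phi$ is $\{|\arg\nu|<\theta\}$, and $\Phi$ maps it conformally onto $\{|\Phi|>1\}$, fixing $\infty$. We use the Bernstein–Walsh inequality: if $\deg P\le n$, then $|P|\le|\Phi|^n\max_{E_\phi}|P|$ outside $E_\phi$.

We will see that the spectrum of $T$ lies in $E_{\varphi_*}$. The exponent comes from the re-entrant corner of this set at $\mu=1$. For the role of conformal maps in Krylov methods, see [8].

### 5.1 The upper bound

We use the factorization $T=\Pi S$ into an exchange and a scattering operator [4]. GMRES bounds on nonconvex sets appear in [5], and resolvent conditions on general sets in [23]. The polynomial below is a kernel of Dzyadyk's type [1].

**Proposition 1.** *Let $0\le\phi\le\varphi_1<\pi/2$ and $n\ge1$. There is $P_n\in\mathcal P_n$, depending only on $\phi$, $\varphi_1$ and $n$, with the following property. Let $\Pi$ be a unitary involution and $S$ a bounded operator on a Hilbert space. Suppose that, for some $\varphi\in[-\phi,\phi]$ and all $g$,*

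$$\operatorname{Re}\big(e^{i\varphi}\langle v,u\rangle\big)\ge0,\qquad\text{where } u=\tfrac12(g+Sg),\quad v=\tfrac12(g-Sg). \tag{6}$$

*Then $T=\Pi S$ satisfies $\|(I-T)P_n(T)\|\le Cn^{-1/\alpha}$, where $C$ depends only on $\varphi_1$.*

*Proof. Step 1: the resolvent.* Let $\mu\notin E_\phi$ and $h=(\mu-T)g/(\mu+1)$. Subscripts $\pm$ denote the orthogonal projections $(I\pm\Pi)/2$. Since $g=u+v$ and $Sg=u-v$,

$$v_+=h_+-\nu u_+,\qquad u_-=h_--\nu v_- .$$

With $w=u_++v_-$, it follows that $g=h+(1-\nu)w$ and

$$\langle v,u\rangle=\langle h_+,u_+\rangle+\langle v_-,h_-\rangle-\nu\|u_+\|^2-\bar\nu\|v_-\|^2 .$$

By (6), $|\nu|\sin(\theta-|\arg\nu|)\,\|w\|\le\|h\|$. So $\mu-T$ is bounded below on the connected, unbounded exterior of $E_\phi$, and is therefore invertible there.

We have $(1-\nu)/(\mu+1)=\nu'(\mu)$. Put $\chi=\nu^\alpha$ and use $\sin\alpha t\le\alpha\sin t$ for $0\le t\le\theta$. This gives

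$$\Big\|(\mu-T)^{-1}-\frac1{\mu+1}\Big\|\le\frac{|\nu'|}{|\nu|\sin(\theta-|\arg\nu|)}\le\frac{|\chi'|}{\operatorname{Re}\chi}=\frac{2|\Phi'|}{|\Phi|^2-1}.$$

For an integer $l\ge1$, let $\Gamma$ be the curve $\mu(t)$ defined by $\Phi(\mu(t))=e^{1/l+it}$, $|t|\le\pi$. Cauchy's formula on $\Gamma$ gives, for every polynomial $W$,

$$\|W(T)\|\le|W(-1)|+\frac l{2\pi}\int_{-\pi}^{\pi}|W(\mu(t))|\,dt . \tag{7}$$

*Step 2: the polynomial.* The Faber polynomials of a Jordan domain whose boundary has total rotation $V$ are bounded on it by $V/\pi$ [18]. For $E_\phi$ we have $V=2\pi+8\phi<6\pi$. So the $l$th Faber polynomial satisfies $|F_l|\le6$ on $E_\phi$, and by the maximum principle $|F_l-\Phi^l|\le7$ outside.

Let $\delta=l^{-1/\alpha}$, and define $\zeta>1$ by $\Phi(\zeta)=e^{3/l}$. Then $\zeta-1\le C\delta$, and $F=F_l/F_l(\zeta)$ satisfies $|F|\le\frac12$ on $E_\phi$. Define

$$Q(\mu)=\frac{1-F(\mu)}{1-F(1)}\cdot\frac{\zeta-1}{\zeta-\mu}\in\mathcal P_{l-1}.$$

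The set $E_\phi$ avoids the sector $|\arg(\mu-1)|<\theta$, so $|\zeta-\mu|\ge|\mu-1|\sin\theta$ on $E_\phi$. Hence $|(\mu-1)Q(\mu)|\le C\delta$ on $E_\phi$, and by Bernstein–Walsh also on $\Gamma$. Moreover, on $\Gamma$,

$$|\mu-1|\ge\min\{|\nu|,1\}\ge(|\Phi-1|/4)^{1/\alpha}\ge c\,\delta\,(1+l|t|)^{1/\alpha}.$$

Fix an integer $\ell\ge1+2\pi/(\pi-2\varphi_1)$, so that $\ell-1\ge2\alpha$. Then $W=(1-\mu)Q^\ell$ satisfies $|W(-1)|\le C\delta$, and $|W|\le C\delta(1+l|t|)^{-2}$ on $\Gamma$. By (7), $\|W(T)\|\le C\delta$. Take $l=\lfloor n/\ell\rfloor+1$ and $P_n=Q^\ell$. ∎

**Lemma 1.** *If $|\rho|<1$ and $|z|\le1$, then*
$$\|(I-T(\rho,z))^{-1}\|\le\frac{2\min\{N,(1-|z|)^{-1}\}}{\min_\pm|1\pm\rho|}.$$

*Proof.* By (3), the equation $(I-T)g=r$ is equivalent to

$$A_{j+1}-zA_j=\frac{r_j^++\rho r_j^-}{1-\rho^2},\qquad B_j-zB_{j+1}=\frac{r_j^-+\rho r_j^+}{1-\rho^2}. \tag{8}$$

The right-hand sides arise from $r$ by a normal matrix with eigenvalues $1/(1\pm\rho)$. Solving the recurrences from $A_1=B_N=0$ multiplies the norm by at most $\sum_{j<N}|z|^j$. Finally, $\|g\|\le2\|(A,B)\|$. ∎

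*Proof of Theorem 1.* Fix $k$. Let $\Pi$ swap $g_j^-$ and $g_j^+$, and put $S=\Pi T(\rho,z)$. By (3),

$$\begin{aligned}2u_j^-&=(1+\rho)(B_j+zA_j),&2v_j^-&=(1-\rho)(B_j-zA_j),\\ 2u_j^+&=(1+\rho)(A_{j+1}+zB_{j+1}),&2v_j^+&=(1-\rho)(A_{j+1}-zB_{j+1}).\end{aligned}$$

Hence $4\langle v,u\rangle=(1-\rho)(1+\bar\rho)X$, where

$$X=|B_1|^2+|A_N|^2+\sum_{j=2}^{N-1}\Big[(1-|z|^2)(|A_j|^2+|B_j|^2)+2(\bar z-z)\operatorname{Re}(A_j\bar B_j)\Big].$$

The factor $(1-\rho)(1+\bar\rho)$ has argument $-\varphi(\rho)$, and $\operatorname{Re}X\ge0$. So (6) holds with $\varphi=\varphi(\rho)$. For evanescent modes $X$ is real, so (6) also holds with $\varphi=0$.

Proposition 1 with $\phi=\varphi_*$ thus applies to every $k$, with the same polynomial. By Lemma 1, $\|P_n(T)\|\le CGn^{-1/\beta}$. This is at most $\frac12$ for some $n\le CG^\beta$, and powers of this polynomial give the result. ∎

*Remark 3.* Proposition 1 does not need strips. Take any nonoverlapping Lipschitz partition of a bounded domain, with real variable coefficients, an impedance condition on the outer boundary, and the Robin parameter $s=p-iq$, $q>0$. Assume that the subdomain problems are well posed and that the solution has square integrable interface fluxes.

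For the local solutions $U$ we have $u=sU$, while $v$ is the outward flux of $U$. Green's formula gives $\operatorname{Im}\langle v,U\rangle\le0$, which is (6) with $\tan\varphi=p/q$. The $n$th GMRES residual is therefore at most $Cn^{-1/\alpha}$ times the initial error in the Robin data, where $\phi=|\varphi|$ and $C$ depends only on $p/q$.

### 5.2 The lower bound

We first find eigenvalues close to $\mu_0(\rho,z)=(\rho+z)/(1+\rho z)$. This point is an end of the limiting spectrum of [2]. We need an error bound that remains valid up to distance $O(1/N)$ from $\pm1$.

**Lemma 2.** *There are $C_0\ge1$, $C_1$ and $N_0$, depending only on $\sigma_0$ and $\varphi_0$, such that the following holds for $N\ge N_0$. On the $1/N$-neighbourhood in $\mathbb C^2$ of*

$$\mathcal D=\{(\rho,z):\ |\rho|\le1-\sigma_0,\ \ \varphi(\rho)\ge\varphi_0,\ \ |z|=1,\ \ \operatorname{Im}z\ge C_0/N\}$$

*there is an analytic function $\mu_N$ with $|\mu_N-\mu_0|\le C_1/N$, such that $\pm\mu_N(\rho,z)$ is an eigenvalue of $T(\rho,\pm z)$.*

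*Proof.* Put $l=N-1\ge5$. For $\mu\neq0$, the equation $Tg=\mu g$ is equivalent by (3) to $(B_{j+1},zA_{j+1})^T=M(B_j,zA_j)^T$, where

$$M=\begin{pmatrix}a/z&b/z\\-bz&a'z\end{pmatrix},\quad a=\frac{\mu^2-\rho^2}{\mu(1-\rho^2)},\quad a'=\frac{1-\rho^2\mu^2}{\mu(1-\rho^2)},\quad b=\frac{\rho(\mu^2-1)}{\mu(1-\rho^2)} .$$

Here $\det M=aa'+b^2=1$. Since $A_1=B_N=0$, $\mu$ is an eigenvalue if $(M^l)_{11}=0$. The matrix $M$ is unchanged under $(\mu,z)\to(-\mu,-z)$, so it suffices to treat the sign $+$.

*A sufficient condition.* Suppose $l|b|\ge7$, and consider the equation

$$b\sin y=\sin\vartheta,\qquad\vartheta=(\pi+y)/l,\qquad|y|\le1 .$$

On this disc $|\sin y|\ge0.8|y|$ and $|\sin\vartheta|\le5/l$. By Rouché's theorem there is exactly one root $y$. It is analytic in $b$, and $|y|\le6.25/(l|b|)$. Define $\mathfrak m(b)=\cos\vartheta-b\cos y$. Then

$$|\mathfrak m-(1-b)|\le|\vartheta|^2+|b||y|^2\le10/l . \tag{9}$$

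Direct substitution gives

$$\mathfrak m^2-2\mathfrak m\cos\vartheta+1=b^2,\qquad \mathfrak m\sin l\vartheta=\sin(l-1)\vartheta .$$

Suppose that $a/z=\mathfrak m\ne0$. The first identity gives $\operatorname{tr}M=\mathfrak m+(1-b^2)/\mathfrak m=2\cos\vartheta$. Hence $M^l\sin\vartheta=M\sin l\vartheta-I\sin(l-1)\vartheta$, with $\sin\vartheta\neq0$. The second identity then gives $(M^l)_{11}=0$.

*Solving $a=z\mathfrak m$.* We have

$$a-z(1-b)=\frac{(\mu+\rho)(1+\rho z)}{\mu(1-\rho^2)}\,(\mu-\mu_0),\qquad \mu_0^2-1=\frac{(1-\rho^2)(z^2-1)}{(1+\rho z)^2}. \tag{10}$$

On $\mathcal D$ we have $|\rho|\ge c$ and $1\le|\mu_0|\le C$, because $|\rho+z|^2-|1+\rho z|^2=4\operatorname{Im}\rho\operatorname{Im}z$.

Let $(\rho,z)$ be within $1/N$ of $\mathcal D$, and let $|\mu-\mu_0|\le C_1/N$. For large $N$, we have $a\ne0$, and the coefficient of $\mu-\mu_0$ in (10) has modulus at least some $c_1(\sigma_0)>0$.

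Choose $C_1=30/c_1$. Then choose $C_0$ so large that $l|b|\ge7$ on this disc, which is possible by the second identity in (10). By (9), (10) and Rouché's theorem, $a-z\mathfrak m$ has exactly one zero $\mu_N$ in the disc. This zero is simple, and hence analytic in $(\rho,z)$. ∎

The next lemma turns a bound for a family of matrices into a bound for one initial residual. It adapts the min–max argument known for normal matrices [17].

**Lemma 3.** *Fix $n$ and $N$. Let $\mathcal F$ be a compact set of triples $(\rho,z,v)$ with $|\rho|<1$, $|z|=1$ and $\|v\|=1$. Suppose that*
$$R:=\inf_{P\in\mathcal P_n}\max_{\mathcal F}\|P(T(\rho,z))v\|>0 .$$

*(i) There are finitely many $(\rho_i,z_i,v_i)\in\mathcal F$ and weights $w_i>0$ with sum one such that $\min_{P\in\mathcal P_n}\sum_iw_i\|P(T(\rho_i,z_i))v_i\|^2=R^2$.*

*(ii) For each $R'<R$ there is $\tau>0$ with the following property. If, for each $i$, $(\rho(k),z(k))$ is within $\tau$ of $(\rho_i,z_i)$ on some interval of $\mathcal K$, then $R_n\ge R'$.*

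*Proof.* The quantity $\|P(T)v\|^2$ is convex in $P$ and linear in the Gram matrix of $v,Tv,\dots,T^nv$. The convex hull of these Gram matrices is compact, so the minimax theorem [22] gives (i).

The resulting Gram matrix is positive definite. Otherwise a nonzero polynomial of degree at most $n$ would annihilate every $v_i$. By Lemma 1 we could divide out its factors $\mu-1$, and would obtain $R=0$. The minimum in (i) is therefore continuous near this Gram matrix.

For (ii), shrink the intervals so that they are disjoint. Take $r$ to be a constant multiple of $v_i$ on the $i$th interval, with squared norm $w_i$ there, and zero elsewhere. Its Gram matrix converges to the one in (i) as $\tau\to0$. ∎

*Proof of Theorem 2.* Write $E=E_{\varphi_0}$. On a subinterval of $J$, $\kappa H$ runs from one multiple of $2\pi$ to the next. Parametrize it by $t\in[0,2\pi]$, so that $z=e^{it}$ and $\rho=\rho(t)$. The angle $\varphi(\rho(t))$ has constant sign. Since $\overline{T(\rho,z)}=T(\bar\rho,\bar z)$, we may assume that it is positive.

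*Step 1: two arcs of eigenvalues.* Define

$$\Lambda_0(t)=\mu_0(\rho(t),e^{it})\ \text{ on }[0,\pi],\qquad \Lambda_0(t)=-\mu_0(\rho(t),-e^{it})\ \text{ on }[\pi,2\pi].$$

For $0<t<\pi$,

$$\nu\big(\mu_0(\rho,e^{it})\big)=\frac{1-\rho}{1+\rho}\,i\tan\frac t2 ,$$

whose argument is $\pi/2-\varphi(\rho)\in(0,\pi/2-\varphi_0]$. Thus $\Lambda_0$ goes from $1$ to $-1$ in the upper half-plane and returns in the lower one, without entering the interior of $E$. It winds once around each interior point of $E$.

Where $|\sin t|\ge C_0/N$, replace $\mu_0$ by $\mu_N$. This gives two arcs of eigenvalues, each of diameter at least one. Join their ends by two segments, which lie within $C/N$ of $\pm1$. The resulting closed curve $\Lambda$ satisfies $|\Lambda(t)-\Lambda_0(t)|\le C/N$.

Both discs of $E$ contain the disc of radius $c_0=\sec\varphi_0-\tan\varphi_0$ about the origin. So $(1-\delta)E$ has distance at least $c_0\delta$ from $\Lambda_0$. With $\delta=C_2/N$ and $C_2$ large, $\Lambda$ therefore winds once around every point of $(1-\delta)E$.

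*Step 2: growth near the corners.* Let $P\in\mathcal P_n$. Let $K$ be the maximum of $|P|$ on $\Lambda$, and $K_0$ its maximum on the two arcs. By the maximum principle, $|P|\le K$ on $(1-\delta)E$. Near $\pm1$ we have $\log|\Phi(\mu)|\le C|\mu\mp1|^{\beta_0}$. Bernstein–Walsh for $(1-\delta)E$ gives, for each fixed $D$,

$$|P(\mu)|\le K\exp(C_D\,nN^{-\beta_0})\qquad\text{for }|\mu\mp1|\le D/N. \tag{11}$$

*Step 3: removing the segments.* Suppose $K>K_0$. Then $K$ is attained at a point $\mu_*$ of a segment, within $\varrho=C/N$ of an arc. For large $N$, this arc reaches the circle $|\mu-\mu_*|=16\varrho$.

Consider the disc bounded by this circle, with the arc removed. By Beurling's projection theorem [15, Section III.9], the harmonic measure of the circle at $\mu_*$ is at most $\frac4\pi\arctan\frac14<\frac12$. Since $\log|P|$ is subharmonic, (11) gives

$$\log K\le\tfrac12\log K_0+\tfrac12\big(\log K+CnN^{-\beta_0}\big).$$

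So in all cases $K\le K_0\exp(CnN^{-\beta_0})$. Applying (11) at $\mu=1$, where $P=1$, we obtain

$$K_0\ge\exp(-CnN^{-\beta_0}). \tag{12}$$

Now apply Lemma 3 to the triples consisting of $(\rho(t),e^{it})$ and a unit eigenvector for $\Lambda(t)$, where $|\sin t|\ge C_0/N$. The hypothesis in (ii) holds for every $\tau$ by continuity, and the theorem follows. ∎

*Proof of Remark 1.* The proof of Theorem 1 works mode by mode, so only the lower bound needs an argument.

By Cauchy's estimate applied to $\mu_N-\mu_0$, the derivatives of $\mu_N$ are bounded uniformly in $N$ within $1/(2N)$ of $\mathcal D$. Let $Y\ge CN$. Assign to each mode that lies this close to $\mathcal D$, after the change $z\to\pm z$, the eigenvalue $\pm\mu_N(\rho,\pm z)$, where $\pm$ is the sign of $\operatorname{Im}z$. Every point of the two arcs is then within $C/Y$ of an assigned eigenvalue.

On a continuum of diameter at least one, $\max|P'|\le6n^2\max|P|$ by Pommerenke's inequality [21]. Iterating it in the Taylor series shows that $P$ changes by at most $(e^{Cn^2/Y}-1)K_0$ within distance $C/Y$ of a point on the arcs.

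If also $Y\ge Cn^2$, some assigned eigenvalue therefore has $|P|\ge K_0/2$. Use (12) and Lemma 3(i), with one eigenvector for each mode. This gives $R_n\ge\frac12\exp(-CnN^{-\beta_0})$, which exceeds $\frac14$ for $n\le cN^{\beta_0}$. ∎

### 5.3 The optimization problem

*Proof of Theorem 3.* Let $\rho=\rho(k_0)$, where $k_0$ is a propagating frequency with $|\rho(k_0)|=\rho_*$. Put $n=\lfloor N/(180(1-\rho_*^2))\rfloor$. We claim that no $P\in\mathcal P_n$ satisfies $\|P(T(\rho,z))\|\le\frac12$ for all $|z|=1$.

Suppose that $P$ does, and write $P=1-(1-\mu)Q$. Since $\min_\pm|1\pm\rho|\ge|1-\rho^2|/2$, Lemma 1 gives $\|Q(T)\|\le6N/|1-\rho^2|$ for $|z|=1$.

By (3), the nonzero entries of $T$ are among

$$\rho,\qquad\frac{z(1-\rho^2)}{1-\rho^2z^2},\qquad\frac{\rho(1-z^2)}{1-\rho^2z^2}.$$

Put $\mathcal B(z)=(z^2-\bar\rho^2)/(1-\rho^2z^2)$, which has modulus one on $|z|=1$. The functions $P(T)/\mathcal B^n$ and $Q(T)/\mathcal B^n$ are analytic on $|z|\ge1$, including at infinity, so they obey the maximum principle there.

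Let $l=\lfloor(N-1)/3\rfloor\ge N/6$, and choose $z_*$ with $|z_*|=e^{6/l}$ and $\rho z_*\in i\mathbb R$. For $x\ge1$ we have $(x+\rho_*^2)/(1+\rho_*^2x)\le x^{1-\rho_*^2}$, as one sees by differentiating in $\log x$. Hence

$$|\mathcal B(z_*)|^n=\Big(\frac{|z_*|^2+\rho_*^2}{1+\rho_*^2|z_*|^2}\Big)^n\le e^{72n(1-\rho_*^2)/N}\le e^{0.4}<\frac32 .$$

At $z_*$ we thus have $\|P(T)\|\le\frac34$ and $\|Q(T)\|\le9N/|1-\rho^2|$. It follows that

$$\|(I-T)^{-1}\|=\|(I-P(T))^{-1}Q(T)\|\le\frac{36N}{|1-\rho^2|}.$$

Now solve (8) at $z_*$, with $r_j^+=(z_*/|z_*|)^j$ for $j\le l$ and all other entries of $r$ zero. For $2l<j\le3l$ we find $B_{j+1}=0$ and $|g_j^+|=|A_{j+1}|\ge le^6/|1-\rho^2|$. Hence $\|(I-T)^{-1}\|\ge le^6/|1-\rho^2|$. Since $le^6>36N$, this is a contradiction, and the claim follows.

Apply Lemma 3 to all triples $(\rho,z,v)$ with this $\rho$. Then $R\ge\frac12$, and we take $R'=\frac13$. On a small fixed interval containing $k_0$, $\rho(k)$ is within $\tau/2$ of $\rho$. For large $H$, $z(k)$ covers the unit circle on this interval. Thus $R_n\ge\frac13>\varepsilon$, so $n_\varepsilon\ge n+1$. ∎

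*Proof of Theorem 4.* Let $\rho_j=(s_j-\lambda)/(s_j+\lambda)$ and $\Theta=\omega^{-1/(4m)}$.

(i) On the propagating modes, $\log\kappa$ ranges over an interval of length at least $\frac12\log\omega-C$. So there is a $\kappa$ whose logarithm is at distance at least $\frac1{4m}\log\omega-C$ from each of the $m$ points $\log|s_j|$. At this $\kappa$,

$$1-|\rho|^2\le\sum_j(1-|\rho_j|^2)\le\sum_j\frac{4|s_j|\kappa}{|s_j|^2+\kappa^2}\le C\Theta .$$

Now apply Theorem 3.

(ii) Write $s_j=(\eta-i)q_j$ and $t_j=\min\{|\lambda|/q_j,\,q_j/|\lambda|\}$. On $\mathcal K$ we have $|\lambda|^2\ge\delta_\omega\omega$. If $|\lambda|\le\omega$, then $t_j\ge c\Theta$ for some $j$, by (5). A direct computation gives

$$1-|\rho_j|^2\ge\tfrac45t_j\quad(k<\omega),\qquad 1-|\rho_j|^2\ge\tfrac45\eta t_j\quad(k>\omega).$$

If $|\lambda|>\omega$, the mode is evanescent and $|\rho|\le e^{-\omega L}=e^{-\eta\Theta}$. Hence $1-|\rho|\ge c\Theta$ on the propagating modes and $1-|\rho|\ge c\eta\Theta$ on the evanescent ones. On the latter we also have $z\le e^{-\sqrt{\delta_\omega}}$. Therefore

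$$G\le C(N+\eta^{-1})/\Theta .$$

It remains to bound the phase. On a propagating mode, write $\rho_j=e^{-\xi_j+i\psi_j}$. Since $(1+\rho_j)/(1-\rho_j)=(1+i\eta)q_j/\kappa$, (4) gives $|\sin\psi_j|=\eta\sinh\xi_j$. Also $\xi=\sum_j\xi_j\ge c\Theta$. The function $|\sin|$ is subadditive and $\sinh$ is superadditive on $[0,\infty)$, so

$$|\tan\varphi(\rho)|\le\frac{\eta\sum_j\sinh\xi_j+\kappa L}{\sinh\xi}\le\eta+\frac{\omega L}{c\Theta}\le C\eta .$$

Thus $\varphi_*$ stays away from $\pi/2$, and $\beta\le1+C\eta$. Theorem 1 gives the bound. For the two stated choices of $\eta$, we have $\eta\log(N\omega)\le C$ and $\eta^{-1}\le N+\log\omega$, which gives the last assertion. ∎

## 6 Comparison with numerical experiments

We ran no new experiments, but (1) can be compared with the open cavity results in [12, Table 3]. There $\omega=51.2\pi$ and $L=1/128$. We evaluate (1) with $k_-=\omega-\pi$. For the optimized condition we use the leading-order parameters of [12, Theorem 2] for $\gamma<9/8$, with $\delta_\omega=\pi$. The observed slope is $\log(n_{16}/n_2)/\log8$, where $n_N$ is the reported count on $N$ strips.

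| Condition | $N=2$ | $4$ | $8$ | $16$ | Observed slope | $\beta$ from (1) |
|---|---|---|---|---|---|---|
| Taylor, zeroth order | 28 | 68 | 160 | 682 | 1.5 | 1.5 |
| Taylor, second order | 24 | 46 | 102 | 221 | 1.1 | 1.2 |
| Optimized, second order | 18 | 68 | 162 | 492 | 1.6 | 1.6 |

The formula singles out the second-order Taylor condition as the best for many strips, as was observed. The agreement is only an indication. Those computations use a discretization, a fixed unit square and approximate radiation conditions, so our hypotheses do not hold for them.

Three cases remain open: absorbing conditions on the lateral boundaries, overlapping decompositions with cross points, and the exact exponent at a fixed strip width when $\varphi(\rho(k))$ is not constant. In the last case, Theorems 1 and 2 give upper and lower bounds on the exponent.

## References

1. Andrievskii, V.V., Belyi, V.I., Dzjadyk, V.K.: Conformal Invariants in Constructive Theory of Functions of Complex Variable. World Federation Publishers (1995)
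2. Bootland, N., Dolean, V., Kyriakis, A., Pestana, J.: Analysis of parallel Schwarz algorithms for time-harmonic problems using block Toeplitz matrices. Electron. Trans. Numer. Anal. **55**, 112–141 (2022)
3. Claeys, X.: Non-self adjoint impedance in generalized optimized Schwarz methods. arXiv:2108.03652
4. Collino, F., Ghanemi, S., Joly, P.: Domain decomposition method for harmonic wave propagation: a general presentation. Comput. Methods Appl. Mech. Engrg. **184**, 171–211 (2000)
5. Crouzeix, M., Greenbaum, A.: Spectral sets: numerical range and beyond. SIAM J. Matrix Anal. Appl. **40**, 1087–1101 (2019)
6. Després, B.: Domain decomposition method and the Helmholtz problem. In: Mathematical and Numerical Aspects of Wave Propagation Phenomena, pp. 44–52. SIAM (1991)
7. Dolean, V., Gander, M.J., Kyriakis, A.: Closed form optimized transmission conditions for complex diffusion with many subdomains. arXiv:2204.09754
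8. Driscoll, T.A., Toh, K.-C., Trefethen, L.N.: From potential theory to matrix iterations in six steps. SIAM Rev. **40**, 547–578 (1998)
9. Galkowski, J., Gong, S., Graham, I.G., Lafontaine, D., Spence, E.A.: Convergence of overlapping domain decomposition methods with PML transmission conditions applied to nontrapping Helmholtz problems. arXiv:2404.02156
10. Gander, M.J., Halpern, L., Magoulès, F.: An optimized Schwarz method with two-sided Robin transmission conditions for the Helmholtz equation. Int. J. Numer. Meth. Fluids **55**, 163–175 (2007)
11. Gander, M.J., Magoulès, F., Nataf, F.: Optimized Schwarz methods without overlap for the Helmholtz equation. SIAM J. Sci. Comput. **24**, 38–60 (2002)
12. Gander, M.J., Zhang, H.: Optimized Schwarz methods with overlap for the Helmholtz equation. In: Domain Decomposition Methods in Science and Engineering XXI. Springer (2014)
13. Gander, M.J., Zhang, H.: Optimized Schwarz methods with overlap for the Helmholtz equation. SIAM J. Sci. Comput. **38**, A3195–A3219 (2016)
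14. Gander, M.J., Zhang, H.: Schwarz methods by domain truncation. Acta Numer. **31**, 1–134 (2022)
15. Garnett, J.B., Marshall, D.E.: Harmonic Measure. Cambridge University Press (2005)
16. Gong, S., Gander, M.J., Graham, I.G., Lafontaine, D., Spence, E.A.: Convergence of parallel overlapping domain decomposition methods for the Helmholtz equation. Numer. Math. **152**, 259–306 (2022)
17. Greenbaum, A., Gurvits, L.: Max-min properties of matrix factor norms. SIAM J. Sci. Comput. **15**, 348–358 (1994)
18. Kövari, T., Pommerenke, Ch.: On Faber polynomials and Faber expansions. Math. Z. **99**, 193–206 (1967)
19. Lafontaine, D., Spence, E.A.: Sharp bounds on Helmholtz impedance-to-impedance maps and application to overlapping domain decomposition. arXiv:2211.14659
20. Nataf, F., Rogier, F., de Sturler, E.: Optimal interface conditions for domain decomposition methods. Tech. Rep. 301, CMAP, École Polytechnique (1994)
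21. Pommerenke, Ch.: On the derivative of a polynomial. Michigan Math. J. **6**, 373–375 (1959)
22. Sion, M.: On general minimax theorems. Pacific J. Math. **8**, 171–176 (1958)
23. Toh, K.-C., Trefethen, L.N.: The Kreiss matrix theorem on a general complex domain. SIAM J. Matrix Anal. Appl. **21**, 145–165 (1999)
24. Xie, Y., Yu, Y., Gong, S., Graham, I.G., Zhang, C.-S.: Massively parallel Schwarz methods for the high-frequency Helmholtz equation with O(k) convergence. arXiv:2611.01075
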